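# Unknown Link Functions Make Single-Index Learning Polynomially Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

In a monotone single-index model, the mean response is a nondecreasing function, called the link, of an unknown linear score. When the link is smooth, not knowing it costs only a constant factor in estimating the score's direction. Under monotonicity alone, neither the optimal rate nor the value of knowing the link has been determined. We determine both up to logarithmic factors, for each link separately and with explicit dependence on the dimension $d$ and sample size $n$. Only those rises of the link that can be located from the data contribute to the rate. One near-linear-time algorithm attains this rate without knowing the link or the covariate distribution. No estimator does better, even if it is given the covariate distribution and is told the link up to a bi-Lipschitz change of variable. Consequently, not knowing the link can multiply the error by $1+n^{1/6}/\sqrt d$, and by no more. For links with $K$ steps, the minimax error is $\min\{\sqrt{d/n},\,(Kd+K^{3/2}\sqrt d)/n\}$.

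## 1 Introduction

The model $\mathbb E[Y\mid X]=\psi(\theta^*\cdot X)$, with $\psi$ nondecreasing, is used throughout machine learning, statistics, and econometrics. It includes generalized linear models, noisy halfspaces, and binary choice. The unit vector $\theta^*$ is often the main object of interest, since it describes how features are traded off against each other. The link $\psi$ is rarely known.

Classical theory suggests that this ignorance is harmless. For smooth links, $\theta^*$ can be estimated at rate $n^{-1/2}$ whether or not $\psi$ is known. At the other extreme, a link with one large jump gives rate $1/n$, again whether or not it is known. One might therefore expect that monotonicity always lets a learner match the known-link rate. This is Stein's question of adaptation [1], asked about rates. To our knowledge it has remained open in this model, as has the more basic question of what the optimal rate is.

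We show that adaptation fails, and we find the rate that replaces it (Table 1). Samples are informative about $\theta^*$ when their scores fall where the link rises. A learner who knows the link can concentrate on each rise exactly. Any other learner must first find the rises, and a rise of height $\delta$ can only be located to within about $1/(n\delta^2)$. We prove that this limit on resolution accounts for the entire cost of an unknown link.

| Link | Link known | Link unknown |
|---|---|---|
| Lipschitz | $\sqrt{d/n}$ | same |
| Logistic with slope $\beta\ge1$ | $d/n+\sqrt{d/(\beta n)}$ | same |
| $K$ equal, equally spaced steps | $\min\{\sqrt{d/n},\,Kd/n\}$ | $\min\{\sqrt{d/n},\,(Kd+K^{3/2}\sqrt d)/n\}$ |
| Cantor function, $\alpha=\log_3 2$ | $(d/n)^{1/(1+\alpha)}$ | $(d/n)^{1/(1+\alpha)}+\sqrt d\,n^{-(2+\alpha)/(2+4\alpha)}$ |

*Table 1: Optimal error for estimating $\theta^*$, up to logarithmic factors. The last two links rise from $1/4$ to $3/4$ on $[-1,1]$. For fixed $d$, the Cantor link has rates of about $n^{-0.613}$ and $n^{-0.582}$, so a polynomial gap occurs even for a link that does not change with $n$.*

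Section 3 defines two explicit quantities, $\varepsilon_\circ(\psi)$ and $\varepsilon(\psi)$. Section 4 gives an algorithm that attains the first when the link is known (Theorem 4.1) and the second when it is not (Theorem 4.2). Matching lower bounds hold link by link (Theorem 4.4). In Section 5 we find the largest possible ratio of the two rates (Theorem 5.1) and the minimax rate for step links (Corollary 5.2).

## 2 Related Work

Estimation under monotonicity alone goes back to Cosslett [2]. The closest work to ours is by Balabdaoui, Durot, and Jankowski [3]. They prove an $n^{-1/3}$ bound for the least squares index without assuming a smooth link, and leave sharper rates open. Under smoothness conditions, rank [4], kernel [5], and score-based [6, 7] estimators achieve $n^{-1/2}$. For Gaussian covariates, a linear estimator achieves $\sqrt{d/n}$ [8]. Up to logarithms, our bound is never worse than $\sqrt{d/n}$, and it is often polynomially better.

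The Isotron and its successors [9, 10] efficiently learn single-index models with Lipschitz links, with guarantees on prediction error. Pananjady and Foster [11] obtain faster index rates under Gaussian covariates when the noise is small. We keep the noise level fixed and adapt to the shape of the link.

For logistic and probit links with Gaussian covariates, the dependence of the rate on the slope is known [12, 13]. Theorem 4.2 recovers these upper bounds, up to logarithms, without being told the family. A link with $K$ steps can be treated as a bounded-noise halfspace problem at one of its steps, which gives error of order $K^2d/n$ [14]. Our algorithm pools the steps optimally. It borrows localization from halfspace learning [15], our condition on the covariates from [16], and the differencing of nearby samples from [17].

Adaptation to irregular shapes has also been studied for one-dimensional location. Gupta et al. [18] give finite-sample bounds in terms of a smoothed Fisher information. Compton and Valiant [19] show that two-point testing rates are adaptively attainable for mixtures of symmetric log-concave laws with a common mean, but not for all symmetric unimodal laws. In our model, we identify the rate that remains attainable where adaptation fails. The lower bound uses the second-moment calculation for mixtures from nonparametric testing [20].

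## 3 Problem Formulation

We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $2\le d\le n$ and
$$\mathbb E[Y\mid X]=\psi(\theta^*\cdot X),\qquad \|\theta^*\|=1 .$$
Given $X$, the noise $Y-\psi(\theta^*\cdot X)$ is sub-Gaussian with variance proxy $1$. This includes binary responses.

Fix $\eta\in(0,1/4]$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\eta$. All results assume that $n$ exceeds a constant depending only on $\eta$.

**Definition 3.1 (Regular design).** The law of $X$ is *regular* if its projection onto every two-dimensional subspace has a density $f$ with
$$\eta\,\mathbf 1\{\|x\|\le 6\}\le f(x)\le \eta^{-1}e^{-\eta\|x\|}.$$

We assume a regular design throughout. For small $\eta$, the standard Gaussian qualifies, as do isotropic log-concave laws after a fixed rescaling. The density need not be smooth or known.

**Definition 3.2 (Links).** A *link* is a right-continuous nondecreasing function $\psi:\mathbb R\to[0,1]$. Its *rise* on a set $J$ is $\mu(J)$, where $\mu=d\psi$. For $a\in\{1,2\}$, the class $\mathcal L_a$ consists of links that have $\mu([-a,a])\ge\eta$ and are $(a/\eta)$-Lipschitz on each side of $[-a,a]$.

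Within $[-a,a]$ the link may have any combination of jumps, cusps, flat pieces, and singular parts. As a running example, consider a lender who scores applicants linearly and sorts them into $K$ tiers, each with its own approval probability. We see the decisions and want to recover the weights in the score. Knowing the link means knowing the tier cutoffs and approval probabilities.

**Definition 3.3 (Critical radii).** For $r>0$, let $\mathcal E_\circ(r)$ be the supremum of $\sum_J\mu(J)^2$ over families of disjoint intervals of length at most $r$. Single points count as intervals. Let $\mathcal E(r)$ be the same supremum, restricted to intervals with
$$\mu(J)\ge (nr)^{-1/2}. \tag{1}$$
Set
$$\Phi(t)=n\sup_{r>0}\ \mathcal E(r)\min\{t,\,t^2/r\},$$
and define $\Phi_\circ$ from $\mathcal E_\circ$ in the same way. The *critical radii* $\varepsilon=\varepsilon(\psi)$ and $\varepsilon_\circ=\varepsilon_\circ(\psi)$ solve
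$$\Phi(\varepsilon)=d,\qquad \Phi_\circ(\varepsilon_\circ)=d .$$

Condition (1) says that the rise is visible when responses are averaged over windows of width $r$. The quantity $\Phi(t)$ measures the information available for detecting a rotation of $\theta^*$ by $t$.

**Lemma 3.4 (Basic properties).** *Let $\psi\in\mathcal L_2$. Then $\Phi(t)/t$ is nondecreasing and $\Phi(t)/t^2$ is nonincreasing, and the same holds for $\Phi_\circ$. Moreover,*
$$n\min\{t,t^2\}\lesssim\Phi(t)\le\Phi_\circ(t)\le nt .$$
*Hence the critical radii exist, are unique, and satisfy $d/n\le\varepsilon_\circ\le\varepsilon\lesssim\sqrt{d/n}$.*

All proofs are in Appendix A.

## 4 Algorithms and Optimal Rates

We first describe the algorithm for a known link. We then remove its dependence on the link, and finally show that neither guarantee can be improved. Below, $C$ denotes an absolute constant.

### 4.1 Known link

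Suppose two samples have nearly equal scores under our current estimate. Their mean responses then differ mainly because the estimate is wrong, and monotonicity tells us which way to correct it. The algorithm compares such pairs inside a *window* of scores on which the link rises quickly.

Set $L=\lceil\log^2n\rceil$, $\gamma=L^{-3}$, and $T=L^7$. Split the data into $2T+1$ batches of size $m=\lfloor n/(2T+1)\rfloor$. Let $h$ be the power of two in $[L/m,2L/m)$, and call the intervals $[ih,(i+1)h)$ *cells*.

**Algorithm.** Pair up the samples in one batch, and let $\theta_0$ be the direction of $\sum(Y-Y')(X-X')$. For $k=0,\dots,T-1$, put $t=t_k=\sqrt2(1-\gamma^2/2)^k$ and $U=\theta_k\cdot X$, and do the following.

1. Select a window $W$ as described below.
2. From a fresh batch, take for each cell in $W$ the first two samples whose $U$ lies in that cell. Let $G$ be the projection onto $\theta_k^\perp$ of $\sum(Y-Y')(X-X')$, summed over these pairs.
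3. Let $\theta_{k+1}$ be the direction of $\theta_k+\gamma t\,G/\|G\|$.

The output is $\hat\theta=\theta_T$. If a step is undefined, the iterate is left unchanged.

**Selecting the window.** For each power of two $R$ with $\max\{h,tL\}\le R\le1/16$, form the *bins* $B_j=[jR,(j+1)R)$. A bin is *central* if it meets $[-2,2]$. For each power of two $\delta\in[1/n,1]$, let
$$A(R,\delta)=\{j: B_j\text{ is central and }\mu(B_j)\ge\delta\}. \tag{2}$$
Give this set the *value* $|A(R,\delta)|\,\delta^2/R$. If some value is at least $1$, choose a set $A$ of largest value and put $W=\bigcup_{j\in A}\bigcup_{|i-j|\le4}B_i$. Otherwise use the default window $W=[-3,3)$.

**Theorem 4.1 (Known link).** *For every $\psi\in\mathcal L_2$, this algorithm satisfies $\|\hat\theta-\theta^*\|\le\varepsilon_\circ(\psi)\log^Cn$ with probability at least $1-1/n$.*

### 4.2 Unknown link

The link enters the algorithm only through (2). To replace it, take another fresh batch in each round, and let $\bar Y_j$ be the average response among its samples with $U\in B_j$. For powers of two $\delta\in[L/\sqrt{mR},\,1]$, use
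$$A(R,\delta)=\{j: B_j\text{ is central and }\bar Y_{j+2}-\bar Y_{j-2}\ge\delta\}. \tag{3}$$

**Theorem 4.2 (Unknown link).** *The algorithm with (3) takes only the data as input and uses $O(nd\log^Cn)$ arithmetic operations. For every regular design, every $\psi\in\mathcal L_2$, and every $\theta^*$, with probability at least $1-1/n$,*
$$\|\hat\theta-\theta^*\|\le\varepsilon(\psi)\log^Cn .$$

The algorithm needs no stopping rule and never estimates $\varepsilon(\psi)$. Once $t_k$ falls below the statistical limit, the updates may point anywhere, but their total length is small.

### 4.3 Lower bounds

An estimator can have any one link built into it. To express ignorance of the link, a lower bound must therefore allow the link to vary. We allow only a mild change of variable.

**Definition 4.3 (Warps).** A *warp* is an increasing bijection $g:\mathbb R\to\mathbb R$ such that $g$ and $g^{-1}$ are $2$-Lipschitz and $|g(s)-s|\le1$ for all $s$. We write $[\psi]=\{\psi\circ g^{-1}: g\text{ is a warp}\}$.

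A learner given $[\psi]$ knows the height of every jump and the exponent of every cusp. In the lending example, it knows all the approval probabilities, and it knows each tier's width to within a factor of two.

The lower bounds hold in two *standard response models*. In the first, $Y$ is $\mathcal N(\psi(\theta^*\cdot X),1)$ given $X$. In the second, $Y$ is Bernoulli and $\eta\le\psi\le1-\eta$.

**Theorem 4.4 (Lower bounds for each link).** *Fix a regular design, a link $\psi\in\mathcal L_1$, and a standard response model. Let $\hat\theta$ be any estimator, which may depend on all three.*

*(a) For some $\theta^*$, under the link $\psi$, we have $\mathbb P\big(\|\hat\theta-\theta^*\|\ge\varepsilon_\circ(\psi)/\log^Cn\big)\ge1/3$.*

*(b) For some $\theta^*$ and some link in $[\psi]$, we have $\mathbb P\big(\|\hat\theta-\theta^*\|\ge\varepsilon(\psi)/\log^Cn\big)\ge1/3$.*

The two parts differ for the following reason. Suppose a rotation changes the mean of the $i$th response by $\Delta_i$. With the link known, the information is $\sum_i\Delta_i^2$. We warp the link at random, just below the scale at which the warp could be detected. The information then drops to $\sum_i(\mathbb E|\Delta_i|)^2$, where the average over warps is taken before squaring (Lemma A.3). Near a jump, this is far smaller.

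**Corollary 4.5 (Simultaneous optimality).** *In the setting of Theorem 4.4, up to logarithmic factors, the minimax error is $\varepsilon_\circ(\psi)$ over $\{\psi\}$ and $\varepsilon(\psi)$ over $[\psi]$. The algorithm of Theorem 4.2 attains the latter for all these classes at once.*

Here the minimax error is the smallest radius that can be guaranteed with probability $3/4$.

## 5 Discussion

### 5.1 The price of an unknown link

We can now say how badly adaptation can fail.

**Theorem 5.1 (Largest price).** *Every $\psi\in\mathcal L_2$ satisfies*
$$\varepsilon(\psi)\lesssim\Big(1+\frac{n^{1/6}}{\sqrt d}\Big)\,\varepsilon_\circ(\psi).$$
*The link with $\lceil n^{1/3}\rceil$ equal, equally spaced steps attains this ratio up to a constant.*

Up to logarithms, the known-link rate can thus be matched for all links exactly when $d\gtrsim n^{1/3}$. In high dimension, uncertainty about the direction already blurs the link enough that its finer details are of no use.

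### 5.2 Step links

**Corollary 5.2 (Links with $K$ steps).** *In a standard response model, the minimax error over piecewise constant links in $\mathcal L_2$ with at most $K$ jumps is, up to logarithmic factors,*
$$\min\Big\{\sqrt{\frac dn},\ \frac{Kd+K^{3/2}\sqrt d}{n}\Big\}.$$
*It is attained without knowing $K$.*

For fixed $d$, the exponent $3/2$ has a simple interpretation. Each of the lender's cutoffs, taken alone, determines the weights to within $K^2/n$. Pooling $K$ cutoffs gains a factor of $\sqrt K$. If the lender publishes the cutoffs, pooling gains a full factor of $K$.

### 5.3 Limitations and future work

Our logarithmic factors are large: the proof gives $C=63$ in Theorem 4.2, and we have not tried to reduce it. For binary responses, the lower bounds require probabilities bounded away from $0$ and $1$. The upper bounds do not, but they may be improvable for links that are irregular where the noise vanishes. We also assume that the link is Lipschitz in the tails of the design. Removing that assumption would require weighting each rise by the design density. Finally, our results identify the best possible rate. They do not determine the rate of the least squares estimator studied in [3, 7].

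## 6 Conclusion

We have characterized, up to logarithms, how accurately the direction of a monotone single-index model can be learned for each link. The answer depends on the rises of the link that the data can resolve, and a near-linear-time algorithm attains it. Although smooth theory treats the link as a nearly free nuisance parameter, knowing it can reduce the error by a factor as large as $n^{1/6}$.

## References

[1] C. Stein. Efficient nonparametric testing and estimation. *Third Berkeley Symposium*, 1956.

[2] S. Cosslett. Distribution-free maximum likelihood estimator of the binary choice model. *Econometrica*, 1983.

[3] F. Balabdaoui, C. Durot, and H. Jankowski. Least squares estimation in the monotone single index model. *Bernoulli*, 2019.

[4] R. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 1993.

[5] R. Klein and R. Spady. An efficient semiparametric estimator for binary response models. *Econometrica*, 1993.

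[6] P. Groeneboom and K. Hendrickx. Current status linear regression. *Annals of Statistics*, 2018.

[7] F. Balabdaoui and P. Groeneboom. Profile least squares estimators in the monotone single index model. arXiv:2001.05454.

[8] Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. *Information and Inference*, 2017.

[9] A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.

[10] S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

[11] A. Pananjady and D. P. Foster. Single-index models in the high signal regime. *IEEE Transactions on Information Theory*, 2021.

[12] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.

[13] F. Kuchelmeister and S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. arXiv preprint, 2023.

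[14] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[15] P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.

[16] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.

[17] A. Yatchew. An elementary estimator of the partial linear model. *Economics Letters*, 1997.

[18] S. Gupta, J. Lee, E. Price, and P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.

[19] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint, 2025.

[20] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

## Appendix A: Proofs

We call a probability or error term *negligible* if it is at most $n^{O(1)}e^{-cL}$, where $c>0$ depends only on $\eta$. For any fixed unit vector $v$, the events $|v\cdot X|>L/2$ and $|Y|>L/2$ are negligible, as are their contributions to the moments used below. This remains true after conditioning on an event of probability $\gtrsim1/n$.

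Every one-dimensional projection of $X$ has density $\lesssim1$ everywhere and $\gtrsim1$ on $[-5,5]$. We also use $m\ge n/L^8$ and $1/n\le h\le2L^9/n$.

### A.1 Proof of Lemma 3.4

Each function $\min\{t,t^2/r\}$ has both monotonicity properties, and they pass to suprema. Since $\mu(\mathbb R)\le1$, we have $\mathcal E\le\mathcal E_\circ\le1$, which gives the upper bounds. The single interval $[-2,2]$ shows that $\mathcal E(4)\ge\eta^2$, which gives the lower bound. Thus $\Phi$ and $\Phi_\circ$ are continuous and increase strictly from $0$ to $\infty$. The claims about the radii follow, using $d\le n$. ∎

### A.2 Proof of Theorems 4.1 and 4.2

We prove the theorems together. For Theorem 4.1, read $\Phi_\circ$ and $\varepsilon_\circ$ in place of $\Phi$ and $\varepsilon$.

Consider one round, conditionally on all earlier rounds. Write $\theta=\theta_k$ and $S=\theta^*\cdot X$. If $\|\theta-\theta^*\|\le t$, then $|S-U|\le tL/2$ outside a negligible event. Let $|W|$ be the length of the window, and let $W^+$ be the set of points within $tL/2$ of it.

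**Lemma A.1 (The window is informative).** *Suppose $\|\theta-\theta^*\|\le t$ and $t\ge1/n$. Outside a negligible event, there is a set $V\subseteq[-5/2,5/2]$ such that:*

*(a) either $V=[-2,2]$ and $W$ is the default window, or $W$ contains every point within $3t$ of $V$;*

*(b) $\mu(W^+)\lesssim\mu(V)$;*

*(c) $nt^2\mu(V)^2/|W|\gtrsim L^{-12}\Phi(t)$.*

*Proof.* **Which bins are selected.** Let $B_j^{+}=\bigcup_{|i-j|\le3}B_i$. We claim that, for all listed $R$ and $\delta$ and all central bins,
$$\mu(B_j)\ge2\delta\ \Longrightarrow\ j\in A(R,\delta)\ \Longrightarrow\ \mu(B_j^+)\ge\delta/2. \tag{4}$$
This is immediate for rule (2). For rule (3), note that $R\ge tL$. A sample with $U\in B_i$ therefore has $S\in B_{i-1}\cup B_i\cup B_{i+1}$, outside a negligible event. So the population version of $\bar Y_{j+2}-\bar Y_{j-2}$ lies between $\mu(B_j)$ and $\mu(B_j^+)$, up to a negligible error.

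Since $mR\ge L$, each bin involved receives $\gtrsim mR$ samples. The sampling errors are then $O(\sqrt{L/(mR)})=O(\delta/\sqrt L)$. Both statements fail with negligible probability, and (4) follows.

**Choosing $V$.** Let $I$ be the maximum of $1$ and all the values. For the default window, take $V=[-2,2]$. Then (a) and (b) hold, and $\mu(V)^2/|W|\gtrsim1=I$.

Otherwise take $V=\bigcup_{j\in A}B_j^+$. Property (a) holds because $R>3t$. Each bin lies in at most seven of the sets $B_j^+$, so (4) gives $\mu(V)\ge|A|\delta/14$. Also $|W|\le9|A|R$. In both cases, therefore,
$$\mu(V)^2/|W|\gtrsim I. \tag{5}$$

The set $W^+\setminus V$ is covered by at most $4|A|$ unselected bins. The central ones have rise less than $2\delta$ by (4). At most ten are not central, and each of these has rise $\lesssim R$ by the Lipschitz condition. Since the chosen value is at least $1$, we have $R\le|A|\delta^2\le|A|\delta$. Hence $\mu(W^+\setminus V)\lesssim|A|\delta$, which proves (b).

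**Comparing $I$ with $\Phi$.** Take any $r$ and any family of intervals allowed in the definition of $\mathcal E(r)$, or of $\mathcal E_\circ(r)$ for rule (2). Let $R$ be the least power of two that is at least $L^{11}\max\{r,t\}$. We show that
$$\sum_J\mu(J)^2\lesssim L\,R\,I. \tag{6}$$
If $R>1/16$, this is trivial. Otherwise $R$ is one of the listed scales.

Each $J$ meets at most two bins. Assign it to one that holds at least half of its rise. Then $\sum_J\mu(J)^2\le4\sum_B\mu(B)^2$, where $B$ ranges over the bins that receive an interval. Bins that are not central contribute $O(R)$ in total, and so do bins with rise below $4/n$.

Every remaining bin has $\mu(B)\in[2\delta,4\delta)$ for some listed $\delta$. For rule (2) this is clear. For rule (3) it follows from (1), which gives
$$\mu(B)\ge\tfrac12(nr)^{-1/2}\ge\tfrac12L^{3/2}(mR)^{-1/2}\ge4L/\sqrt{mR}.$$
By (4), the bins belonging to a given $\delta$ contribute at most $16|A(R,\delta)|\delta^2\le16RI$. There are $O(\log n)$ values of $\delta$, so (6) holds.

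Since $t^2/\max\{r,t\}=\min\{t,t^2/r\}$, taking suprema in (6) gives $\Phi(t)\lesssim L^{12}nt^2I$. With (5), this proves (c). ∎

**Lemma A.2 (The update points toward the truth).** *Suppose $t/2\le\|\theta-\theta^*\|\le t\le\sqrt2$ and $\Phi(t)\ge dL^{28}$. Outside a negligible event, $G\neq0$ and $G\cdot\theta^*\ge\gamma t\|G\|$.*

*Proof.* Lemma 3.4 gives $t\ge L^{28}/n$, so $hL^2\le t$. Fix a window satisfying Lemma A.1.

Every cell in $W$ has probability $\gtrsim L/m$. Outside a negligible event, each therefore receives two samples. Condition on which samples fall in which cells. The chosen samples are then independent, and each has the law of $(X,Y)$ given its cell.

Write $\Delta$ for a difference within a pair, with $\Delta\psi=\psi(S)-\psi(S')$, and put $\Lambda=t\mu(V)/h$. By Lemma A.1(c),
$$\frac{\Lambda^2}{d|W|/h}=\frac{t^2\mu(V)^2}{dh|W|}\gtrsim\frac{\Phi(t)}{dL^{21}}\ge L^7. \tag{7}$$
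In particular $\Lambda\ge1$, so negligible terms can be absorbed below.

**Upper bound on the mean.** For a given cell, $\mathbb E|\Delta\psi|$ is at most the rise on its $tL/2$-neighborhood, plus a negligible term. Each point belongs to $O(tL/h)$ such neighborhoods. By Lemma A.1(b),
$$\sum_{\text{cells}}\mathbb E|\Delta\psi|\lesssim L\Lambda. \tag{8}$$
For a unit vector $v\perp\theta$, we have $\mathbb EG\cdot v=\sum\mathbb E[\Delta\psi\,(v\cdot\Delta X)]$. Truncating $v\cdot\Delta X$ at $L$ gives
$$\|\mathbb EG\|\lesssim L^2\Lambda. \tag{9}$$

**Lower bound on the correlation.** Write $\theta^*=\theta\cos\phi+v\sin\phi$, where $v\perp\theta$ is a unit vector and $\phi\in(0,\pi/2]$. Then $\sin\phi\asymp t$. With $Z=v\cdot X$, we have $S=U\cos\phi+Z\sin\phi$ and
$$\mathbb EG\cdot\theta^*=\sum_{\text{cells}}\mathbb E\big[\Delta\psi\,(\Delta S-\Delta U\cos\phi)\big].$$
Since $|\Delta U|\le h$, the terms involving $\Delta U$ total $O(hL\Lambda)=O(t\Lambda/L)$ by (8). For the other terms, monotonicity gives
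$$\Delta\psi\,\Delta S=|\Delta S|\int\mathbf 1\{\min(S,S')<s\le\max(S,S')\}\,d\mu(s).$$

Fix $s\in V$, and consider the cells lying entirely within $\frac12\sin\phi$ of $s\cos\phi$. There are $\gtrsim t/h$ of them. They lie in $W$ by Lemma A.1(a). For the default window this is because $|s|\le2$, and otherwise it is because $|s|(1-\cos\phi)+\frac12\sin\phi\le3t$.

In each such cell, regularity of the design gives probability $\gtrsim1$ to the event
$$Z-s\sin\phi\in[1,2],\qquad Z'-s\sin\phi\in[-2,-1].$$
On this event, $S\ge s+\frac12\sin\phi$ and $S'\le s-\frac12\sin\phi$. Summing over these cells and integrating over $s\in V$ gives $\sum\mathbb E[\Delta\psi\,\Delta S]\gtrsim t^2\mu(V)/h$. Hence
$$\mathbb EG\cdot\theta^*\gtrsim t\Lambda. \tag{10}$$

**Sampling error.** In an orthonormal basis of $\theta^\perp$, each coordinate of $G$ is a sum of $|W|/h$ independent terms. Outside a negligible event, each term is at most $L^2$ in absolute value. Truncation, Hoeffding's inequality, and a union bound over coordinates show that, outside a negligible event,
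$$\|G-\mathbb EG\|\le L^3\sqrt{d|W|/h}\lesssim\Lambda/\sqrt L,$$
where the last step uses (7).

Since $G-\mathbb EG$ is orthogonal to $\theta$, its inner product with $\theta^*$ is at most $t\|G-\mathbb EG\|$ in absolute value. Now (9) and (10) give $G\cdot\theta^*\gtrsim t\Lambda$ and $\|G\|\lesssim L^2\Lambda$. As $\gamma=L^{-3}$, the lemma follows. ∎

**Running the iteration.** For a pair in the initial batch, $\mathbb E[\Delta\psi\,\Delta S]\gtrsim1$, because $S>2$ and $S'<-2$ with constant probability. There are $\lfloor m/2\rfloor$ pairs, and outside a negligible event their sum deviates from its mean by at most $L^3\sqrt m$. So $\theta_0\cdot\theta^*>0$, and $\|\theta_0-\theta^*\|\le t_0$.

Suppose $\|\theta_k-\theta^*\|\le t_k$ and $t_k\ge L^{28}\varepsilon$. Then $\Phi(t_k)\ge dL^{28}$ by Lemma 3.4. The normalization in step 3 is a projection onto the unit ball, so it does not increase the distance to any unit vector.

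If $\|\theta_k-\theta^*\|<t_k/2$, the new error is at most $(\frac12+\gamma)t_k\le t_{k+1}$. Otherwise, Lemma A.2 and $G\perp\theta_k$ give
$$\|\theta_{k+1}-\theta^*\|^2\le t_k^2-2\gamma^2t_k^2+\gamma^2t_k^2\le t_{k+1}^2 .$$

Thus $\|\theta_k-\theta^*\|\le t_k$ up to and including the first $k$ with $t_k<L^{28}\varepsilon$. Such a $k\le T$ exists, since $t_T\le1/n\le\varepsilon$. The later rounds move the iterate by at most $\sum_{j\ge k}\gamma t_j\le2t_k/\gamma$. Therefore
$$\|\hat\theta-\theta^*\|\le3L^{31}\varepsilon,$$
and the total failure probability is negligible.

Each round computes $O(m)$ inner products and scans $O(m)$ bins for each of $O(\log^2n)$ pairs $(R,\delta)$. This gives the running time. ∎

### A.3 Proof of Theorem 4.4

In both standard response models, the KL divergence between responses with means $p$ and $q$ is $\lesssim(p-q)^2$. We need a stronger bound for mixtures of weak signals.

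**Lemma A.3 (Averaging before squaring).** *Let $p(\zeta),q(\zeta)\in\mathbb R^N$ be mean vectors depending on a random variable $\zeta$. Suppose all their entries lie within $\rho$ of a constant $\bar p$, where $N\rho^2\lesssim1/L$. In the Bernoulli model, suppose also that $\bar p$ and all entries lie in $[\eta,1-\eta]$. Let $P$ and $Q$ be the laws of $N$ conditionally independent responses with these means, averaged over $\zeta$. Then*
$$\chi^2(Q\,\|\,P)\lesssim\sum_{i=1}^N\big(\mathbb E_\zeta|q_i-p_i|\big)^2+e^{-cL}.$$

*Proof.* Let $\mathbb E_0$ refer to independent responses with mean $\bar p$. Let $\lambda_a$ be the likelihood ratio of the mean vector $\bar p\mathbf 1+a$ against this reference. Put $a=p-\bar p\mathbf 1$ and $b=q-\bar p\mathbf 1$, and write $\bar\lambda_a=\mathbb E_\zeta\lambda_a$ and $\bar\lambda_b=\mathbb E_\zeta\lambda_b$.

**Removing the denominator.** Jensen's inequality gives $\bar\lambda_a\ge e^{\omega}$, where $\omega=\mathbb E_\zeta\log\lambda_a$. Under the reference law, each of $\omega$, $\log\lambda_a$, and $\log\lambda_b$ is a sum of independent terms. Each has mean $O(N\rho^2)$ and is sub-Gaussian with variance proxy $O(N\rho^2)$.

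Consequently $\bar\lambda_a$, $\bar\lambda_b$, and $e^{-\omega}$ have bounded eighth moments, and $\mathbb P_0(\omega<-1)\le e^{-c'L}$. Applying Hölder's inequality on this last event,
$$\chi^2(Q\,\|\,P)=\mathbb E_0\frac{(\bar\lambda_b-\bar\lambda_a)^2}{\bar\lambda_a}\lesssim\mathbb E_0(\bar\lambda_b-\bar\lambda_a)^2+e^{-cL}.$$

**The second moment.** The kernel $\kappa(a,a')=\mathbb E_0\lambda_a\lambda_{a'}$ equals $\exp(a\cdot a')$ in the Gaussian model. In the Bernoulli model it equals $\prod_i\big(1+a_ia_i'/(\bar p(1-\bar p))\big)$. With primes denoting an independent copy of $\zeta$,
$$\mathbb E_0(\bar\lambda_b-\bar\lambda_a)^2=\mathbb E\big[\kappa(b,b')-\kappa(a,b')-\kappa(b,a')+\kappa(a,a')\big].$$

Let $\Delta=b-a$. The bracket is the integral over $(x,y)\in[0,1]^2$ of $\partial_x\partial_y\,\kappa(a+x\Delta,a'+y\Delta')$. All entries along these segments have size at most $\rho$, and all subproducts of $\kappa$ are bounded by $e^{O(N\rho^2)}$. So the mixed derivative has size
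$$\lesssim\sum_i|\Delta_i||\Delta_i'|+\rho^2\sum_i|\Delta_i|\sum_j|\Delta_j'| .$$
By independence and Cauchy–Schwarz, the expectation of this bound is at most $(1+N\rho^2)\sum_i(\mathbb E|\Delta_i|)^2$. ∎

**Reduction to a divergence bound.** Fix a unit vector $e$ and a radius $t\le1$. The ball of radius $t/2$ in $e^\perp$ contains $4^{d-1}$ points that are $t/8$-separated. The map $z\mapsto z+\sqrt{1-\|z\|^2}\,e$ sends them to $t/8$-separated unit vectors within distance $t$ of $e$.

Let $P_\theta$ be the law of the observations under index $\theta$, with the link drawn from a prior that does not depend on $\theta$. Suppose that
$$\mathrm{KL}(P_\theta\|P_e)\le d/10\quad\text{whenever }\|\theta-e\|\le t. \tag{11}$$
By Fano's inequality, any estimator then has error at least $t/16$ with average probability at least
$$1-\frac{d/10+\log2}{(d-1)\log4}>\frac13 .$$
It remains to prove (11) for a suitable $t$.

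Fix such a $\theta$, and put $S_i=e\cdot X_i$ and $\tau=tL$. Call the covariates *typical* if both of the following hold:

- $|\theta\cdot X_i-S_i|\le\tau$ for all $i$;
- every interval $J$ of length at least $L/n$ contains $O(n|J|)$ of the $S_i$.

Tail bounds, and Chernoff's bound on a grid of width $L/n$ in $[-L,L]$, show that atypical covariates have negligible probability. The divergence given the covariates is always $O(n)$, so their contribution to (11) is negligible.

We will use the following consequence of Fubini's theorem. For any finite measure $\nu$,
$$\mathbb E\sum_i\nu([S_i-\tau,S_i+\tau])^2\lesssim n\tau\,(\nu\otimes\nu)\{|u-v|\le2\tau\}. \tag{12}$$

**Part (a).** Keep the link fixed at $\psi$. For typical covariates, the $i$th mean changes by at most $\mu([S_i-\tau,S_i+\tau])$. Partitioning the line into bins of width $\tau$ shows that $(\mu\otimes\mu)\{|u-v|\le2\tau\}\lesssim\mathcal E_\circ(\tau)$. By (12), the divergence is $\lesssim\Phi_\circ(\tau)$ plus a negligible term. For $t=\varepsilon_\circ/L^2$ this is $O(d/L)$, which proves (a).

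**Part (b): the resolution of the link.** Set $t=\varepsilon/L^5$ and $w=L\varepsilon$. Then $w\ge L/n$, $\tau=w/L^5$, and $\Phi(w)\le L^2d$.

Let $\ell(u)$ be the largest $r\in[0,1]$ such that
$$nr\,\mu((u-r,u+r))^2\le1/L .$$
We have $\ell\ge1/(nL)$. If $r>|u-u'|$ is allowed at $u$, then $r-|u-u'|$ is allowed at $u'$. So $\ell$ is $1$-Lipschitz. Define
$$r(u)=\max\{\ell(u),4w\},\qquad M(u)=\mu([u-r(u),u+r(u)]),\qquad \Gamma=\int\frac{M(u)}{r(u)}\,d\mu(u).$$
We claim that
$$nw^2\,\Gamma\lesssim L\,\Phi(w)\log n\le dL^3\log n. \tag{13}$$

Points with $r(u)\ge1$ contribute $\lesssim n\min\{w,w^2\}\lesssim\Phi(w)$ to the left side. Group the other points by the power of two $R\le1$ with $R/2\le r(u)<R$. There are $O(\log n)$ groups.

Fix one group, and partition the line into bins of width $R$. For each bin that meets the group, take its union with its two neighbors. These triples have length $3R\le LR$. Because $R>\ell(u)$, each has rise greater than $(nLR)^{-1/2}$. They split into three families of disjoint intervals, so the group contributes at most $6\,\mathcal E(LR)/R$ to $\Gamma$. Since $LR\ge w$, we have $nw^2\mathcal E(LR)/R\le L\Phi(w)$. This proves (13).

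**The random warp.** Let $F(u)=\int_0^u4/\ell$, and let $\xi$ be uniform on $[0,1]$. The points $F^{-1}(\xi+\mathbb Z)$ cut the line into *blocks* of the form $J=(a,b]$.

Since $\ell$ is $1$-Lipschitz, $|F(u\pm x)-F(u)|\ge4\log(1+x/\ell(u))$. So the block containing $u$ lies within $\ell(u)/3$ of $u$. It follows that
$$n|J|\,\mu(J)^2\le1/L\qquad\text{and}\qquad\mu(J)\le M(u)\ \text{ for all }u\in J. \tag{14}$$

Let $D(u)$ be the distance from $u$ to the nearest block endpoint. Then $D(u)\le\ell(u)/3$. For $x\le\ell(u)/2$, we have $\mathbb P_\xi(D(u)\le x)\le F(u+x)-F(u-x)\le16x/\ell(u)$. Hence
$$\mathbb P_\xi(D(u)\le2w)\lesssim\frac{w}{r(u)},\qquad \mathbb E_\xi\frac{\mathbf 1\{D(u)>2w\}}{D(u)}\lesssim\frac{\log n}{r(u)} . \tag{15}$$
For the second bound, note that the left side vanishes unless $\ell(u)>4w$, in which case $r(u)=\ell(u)$.

Give each block an independent variable $\zeta_J$, uniform on $[-\frac12,\frac12]$, and set
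$$g(u)=u+\zeta_JD(u)\qquad(u\in J).$$
This is a warp, and it maps each block onto itself. Our prior is the law of $\psi\circ g^{-1}$. We reveal $\xi$ to the estimator, which can only help it.

Call $u$ a *core point* if $D(u)>2w$. For a core point, $g(u)$ is uniform on an interval of length $D(u)$, and it stays more than $w\ge\tau$ away from the block endpoints.

**An intermediate law.** Condition on $\xi$ and on typical covariates. Let $\tilde P_\theta$ and $\tilde P_e$ be the conditional laws of the responses. Given $g$, the $i$th mean under $\theta$ is
$$\psi(-\infty)+\int\mathbf 1\{g(u)\le\theta\cdot X_i\}\,d\mu(u).$$
Let $H$ be the mixture obtained by replacing $\theta\cdot X_i$ with $S_i$ in this integral at non-core points only. Its means still lie in $[\psi(-\infty),\psi(\infty)]$.

The Donsker–Varadhan inequality, $\mathbb E_Pf\le\mathrm{KL}(P\|H)+\log\mathbb E_He^f$, applied to $f=\log(dH/d\tilde P_e)$, gives
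$$\mathrm{KL}(\tilde P_\theta\|\tilde P_e)\le2\,\mathrm{KL}(\tilde P_\theta\|H)+\log\big(1+\chi^2(H\|\tilde P_e)\big). \tag{16}$$
We bound the expectation of each term over $\xi$ and the typical covariates.

**Non-core points.** Let $\nu$ be the image under $g$ of the restriction of $\mu$ to non-core points. Given $g$, the $i$th means under $\tilde P_\theta$ and $H$ differ by at most $\nu([S_i-\tau,S_i+\tau])$. If $|g(u)-g(v)|\le2\tau$, then $|u-v|\le4\tau\le r(u)$. Convexity of KL, (12), and (15) now give
$$\mathbb E\,\mathrm{KL}(\tilde P_\theta\|H)\lesssim n\tau\int\mathbb P_\xi(D(u)\le2w)\,M(u)\,d\mu(u)\lesssim n\tau w\,\Gamma. \tag{17}$$

**Core points.** Suppose $S_i\in J=(a,b]$. For a core point $u$ of another block, $S_i$ and $\theta\cdot X_i$ lie on the same side of $g(u)$, and that side does not depend on $g$. So under both $H$ and $\tilde P_e$, the $i$th mean depends only on $\zeta_J$ and lies in $[\psi(a),\psi(b)]$.

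Both laws are therefore products over blocks. The last term of (16) is at most the sum of the blockwise $\chi^2$ divergences. Blocks without core points contribute zero.

Every other block has length greater than $4w\ge L/n$, so it contains $O(n|J|)$ samples. By (14), Lemma A.3 applies with $\bar p=\psi(a)$ and $\rho=\mu(J)$. At most $n$ blocks contain samples, so the terms $e^{-cL}$ have a negligible sum.

Let $\pi_J$ be the density obtained by integrating the uniform density of $g(u)$ against $d\mu(u)$ over the core of $J$. In the notation of Lemma A.3,
$$\mathbb E_\zeta|q_i-p_i|\le\int_{S_i-\tau}^{S_i+\tau}\pi_J .$$
Averaging over the covariates and using Cauchy–Schwarz, block $J$ contributes $\lesssim n\tau^2\int\pi_J^2$. By (14),
$$\int\pi_J^2\le\|\pi_J\|_1\|\pi_J\|_\infty\le\mu(J)\int_{\text{core of }J}\frac{d\mu(u)}{D(u)}\le\int_{\text{core of }J}\frac{M(u)}{D(u)}\,d\mu(u).$$
Summing over blocks and applying (15), we obtain, up to a negligible term,
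$$\mathbb E\log\big(1+\chi^2(H\|\tilde P_e)\big)\lesssim n\tau^2\,\Gamma\log n . \tag{18}$$

**Combining the bounds.** By (13) and (16)–(18), and since $\tau\le w$,
$$\mathrm{KL}(P_\theta\|P_e)\lesssim\frac{\tau}{w}\,nw^2\,\Gamma\log n\lesssim L^{-5}\,dL^3\log^2n\le\frac dL,$$
up to a negligible term. This proves (11) with $t=\varepsilon/L^5$. The average error probability exceeds $1/3$, so it does so for some index and some warp. ∎

### A.4 Proof of Corollary 4.5

If $\psi\in\mathcal L_1$, then $[\psi]\subseteq\mathcal L_2$. A warp maps an interval of length at most $r$ to one of length at most $2r$ with the same rise, and the image satisfies (1) at scale $2r$. So warping decreases $\Phi$ by at most a factor of two. By Lemma 3.4, $\varepsilon(\psi\circ g^{-1})\le2\varepsilon(\psi)$. Now apply Theorems 4.1, 4.2, and 4.4. ∎

### A.5 Proof of Theorem 5.1

Take $t=\varepsilon\lesssim1$, and partition the line into bins $B_j$ of width $t$. An interval of length at most $r$ meets at most $r/t+2$ bins. Cauchy–Schwarz gives $\mathcal E_\circ(r)\le(r/t+2)\sum_j\mu(B_j)^2$, and hence
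$$\Phi_\circ(t)\le3nt\sum_j\mu(B_j)^2 .$$
We split $nt\sum_j\mu(B_j)^2$ into three parts.

1. Bins with rise at least $(nt)^{-1/2}$ contribute at most $nt\,\mathcal E(t)\le\Phi(t)=d$.
2. Bins with rise at most $n^{-1/3}$ contribute at most $n^{2/3}t\lesssim n^{1/6}\sqrt d$, by Lemma 3.4.
3. Group the remaining bins by the power of two $\delta$ with $\delta\le\mu(B_j)<2\delta$. A group has $N\le1/\delta$ bins, and they satisfy (1) at the scale $r=1/(n\delta^2)>t$. Thus $d=\Phi(t)\ge N(nt\delta^2)^2$. The group contributes at most $4Nnt\delta^2\le4\sqrt{Nd}\le4\sqrt{d/\delta}$. Summing over $\delta\ge n^{-1/3}/2$ gives $O(n^{1/6}\sqrt d)$.

Therefore $\Phi_\circ(\varepsilon)\lesssim d+n^{1/6}\sqrt d$. Since $\Phi_\circ(t)/t$ is nondecreasing, $\varepsilon/\varepsilon_\circ\le\Phi_\circ(\varepsilon)/d$, which is the stated bound.

For tightness, take $K=\lceil n^{1/3}\rceil$ in Table 1. If $d\le n^{1/3}$, then $\varepsilon\asymp\sqrt{d/n}$ and $\varepsilon_\circ\asymp dn^{-2/3}$. If $d>n^{1/3}$, the claimed ratio is of constant order and $\varepsilon\ge\varepsilon_\circ$. ∎

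### A.6 Proofs of Table 1 and Corollary 5.2

It suffices to evaluate $\Phi$ and $\Phi_\circ$ for $t\lesssim1$. Since $\mu(\mathbb R)\le1$, the quantity $\mathcal E_\circ(r)$ is at most the largest rise on an interval of length $r$.

**Lipschitz and logistic links.** If $\psi$ is $\beta$-Lipschitz, then $\Phi_\circ(t)\le n\min\{t,\beta t^2\}$. With Lemma 3.4, this gives the first row. For $\psi(s)=1/(1+e^{-\beta s})$, the interval $[-1/\beta,1/\beta]$ has constant rise and satisfies (1) at a scale $r\asymp1/\beta+1/n$. Hence $\Phi(t)\gtrsim n\min\{t,\beta t^2,nt^2\}$, which gives the second row.

**Equal steps.** Here $\mathcal E_\circ(r)\lesssim r+1/K$, so scales $r\ge1/K$ contribute $O(nt^2)$. For $r<1/K$, an interval contains at most one jump, and $\mathcal E(r)=0$ unless $r\ge4K^2/n$. Conversely, the $K$ jump points give $\mathcal E_\circ(r)\ge1/(4K)$ for all $r$, and $\mathcal E(4K^2/n)\ge1/(4K)$. Together with Lemma 3.4,
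$$\Phi_\circ(t)\asymp nt^2+\frac{nt}{K},\qquad \Phi(t)\asymp nt^2+\min\Big\{\frac{nt}{K},\frac{n^2t^2}{K^3}\Big\}.$$
Setting these equal to $d$ gives the third row.

**Cantor link.** Every interval has $\mu(J)\lesssim|J|^\alpha$. For $r\le1$, the construction provides $\asymp r^{-\alpha}$ disjoint intervals of length at most $r$ and rise $\asymp r^\alpha$. So $\mathcal E_\circ(r)\asymp r^\alpha$. Let $r_0=n^{-1/(1+2\alpha)}$. Then $\mathcal E(r)$ vanishes below a constant multiple of $r_0$ and is $\asymp r^\alpha$ above another. Hence
$$\Phi_\circ(t)\asymp nt^{1+\alpha},\qquad\Phi(t)\asymp nt^2\max\{t,r_0\}^{\alpha-1},$$
which gives the last row.

**Arbitrary steps.** Let $\psi\in\mathcal L_2$ be piecewise constant with at most $K$ jumps. The jumps of height at least $\eta/(2K)$ have total height at least $\eta/2$. Their squared heights therefore sum to at least $\eta^2/(4K)$, and they satisfy (1) at $r=4K^2/(\eta^2n)$. Thus $\Phi$ is at least a constant multiple of its value for equal steps, and Theorem 4.2 gives the upper bound in Corollary 5.2.

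Every warp of the equal-step link is again a link in $\mathcal L_2$ with $K$ steps. Theorem 4.4(b) therefore gives the lower bound. ∎
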